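\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Boundary estimation on domains with corners]{Boundary Estimation from Point Clouds on Domains with Corners: Sharp Rates and Algorithms}
\author{Claude}
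\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well the distance to the boundary of a domain in $\R^d$, and the sample points in a boundary strip of width $\eps$, can be recovered from $n$ random points. Calder, Park and Slep\v{c}ev identify the strip for $\eps\gtrsim(\log n/n)^{2/(d+2)}$ when the density is Lipschitz and balls of a fixed radius touch the boundary from both sides. We remove the continuity of the density and the interior ball, so that convex corners, edges and cusps are allowed, and we find the optimal rates in this generality. The minimax $L^p$ error for the distance function is of order $\max\{n^{-2/(d+1)},n^{-1/d-1/p}\}$ for all $1\le p\le\infty$, with no logarithmic factors. A local test based on linear programming never misses a point of the strip and misclassifies $O(1/(n\eps^d))$ points on average, which is optimal for $n^{-2/(d+1)}\le\eps\le n^{-1/d}$. With high probability it makes no error once $n\eps^d\to\infty$, and already for $\eps\gtrsim(\log n/n)^{2/(d+1)}$ if there is an interior ball. The test extends to manifolds with corners.
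\end{abstract}

\maketitle

\subsection*{Notation}
\begin{itemize}\addtolength{\itemindent}{30pt}
\item[$\Omega$:] nonempty bounded open subset of $\R^d$, $d\ge2$, with volume $|\Omega|$.
\item[$d_\Omega$:] the function $\dist(\cdot,\partial\Omega)$ on $\Omega$. We put $\partial_\eps\Omega=\{x\in\Omega:d_\Omega(x)\le\eps\}$.
\item[$B(x,s)$:] open ball. The closed ball is $\bar B(x,s)$, and $\omega_d=|B(0,1)|$.
\item[$R,\Rin$:] radii of the exterior and interior balls, where $\Rin=0$ is allowed.
\item[$\X$:] the sample $\{x^1,\dots,x^n\}$, drawn independently from a density $\rho$.
\item[$G,\Lambda$:] the $2R$-neighborhood of $\Omega$ and its size in units of $R$, see \eqref{eq:Lambda}.
\item[$k_t,\ell_t$:] effective sample sizes at depth $t$, see \eqref{eq:k}.
\item[$K^\circ$:] the polar set $\{w:w\cdot v\le1\text{ for all }v\in K\}$.
\item[$C,c$:] positive absolute constants, which may change from line to line. Constants $C_d,c_d$ depend only on $d$.
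\end{itemize}

\section{Introduction}

Given random points in an unknown domain, we wish to estimate their distance to the boundary. We also wish to select all sample points within distance $\eps$ of the boundary, and as few as possible of those farther than $2\eps$. Calder, Park and Slep\v{c}ev \cite{CPS} posed the problem in this form because such a selection is what is needed to impose boundary conditions for PDE on point clouds.

Their main result \cite[Theorem 3.3, Corollaries 3.5 and 3.8]{CPS} estimates the distance near the boundary to accuracy $\eps$, and identifies the strip with high probability, when
\begin{equation}\label{eq:CPS}
\eps\gtrsim(\log n/n)^{2/(d+2)}.
\end{equation}
It requires a Lipschitz density, and positive reach for both the domain and its complement. The second requirement is shared by the works that obtain faster rates for the boundary \cite{RC,AAL}, and it excludes even a square.

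In this paper we keep only the exterior ball. A corner cannot be located more accurately than $n^{-1/d}$. However, a domain with exterior balls has limited room for corners and other highly curved places. We quantify this by an integral inequality, Lemma \ref{lem:weighted}, which leads to matching upper and lower bounds for the distance function in every $L^p$ norm and for the number of misclassified points. Under the hypotheses of \cite{CPS}, the same bounds improve \eqref{eq:CPS} both in the exponent and in the dependence on $d$.

\subsection{Setting}
The density $\rho$ vanishes outside $\Omega$ and satisfies $\rho\ge\rho_{\min}>0$ on $\Omega$. It need not be continuous. An upper bound $\rho\le\rho_{\max}$ is used only where $\rho_{\max}$ appears. Our only geometric hypothesis is the following, with a known radius $R>0$.

\begin{assumption}\label{ass:ext}
Each point of $\partial\Omega$ lies on the boundary of an open ball of radius $R$ that is disjoint from $\Omega$.
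\end{assumption}

The assumption persists when $R$ is decreased and under finite intersections. It holds for convex domains and for interiors of sets of reach at least $R$. It implies that for each $x\in\Omega$ there is a unit vector $u$ with
\begin{equation}\label{eq:support}
u\cdot(x'-x)\le d_\Omega(x)+\frac{|x'-x|^2}{2R}\qquad\text{for all }x'\in\Omega.
\end{equation}
Indeed, an exterior ball at a boundary point nearest to $x$ has center $z=x+(R+d_\Omega(x))u$ for some unit vector $u$, and \eqref{eq:support} follows on expanding $|x'-z|^2\ge R^2$.

To record what is gained on smooth domains, let $\Rin\in[0,R]$ be such that each boundary point lies on the boundary of an open ball of radius $\Rin$ contained in $\Omega$. The value $\Rin=0$ imposes no condition, and the estimators do not use $\Rin$. The setting of \cite{CPS} has $\Rin=R$. We put
\begin{equation}\label{eq:Lambda}
G=\Omega+\bar B(0,2R),\qquad \Lambda=\Big(\frac{|G|}{\omega_dR^d}\Big)^{1/d},\qquad\text{so that}\qquad 2+\frac{\sup d_\Omega}{R}\le\Lambda\le2+\frac{\diam\Omega}{R},
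\end{equation}
and, for $t>0$,
\begin{equation}\label{eq:k}
k_t=n\rho_{\min}\omega_dt^d,\qquad \ell_t=k_t\Big(1\vee\frac{\Rin}{t}\Big)^{\frac{d-1}{2}}\ge k_t .
\end{equation}

\subsection{Estimation of the distance to the boundary}
Let $Z=\{z:\dist(z,\X)\ge R\}$ and let $H=\bigcup_{z\in Z}B(z,R)$ be the union of the empty balls of radius $R$. The complement of $H$ is the $R$-convex hull of the sample \cite{EKS,RC}. We estimate $d_\Omega$ on the whole domain by
\begin{equation}\label{eq:D}
\boxed{\hat D(x)=\dist(x,H)=(\dist(x,Z)-R)_+ .}
\end{equation}
Theorem \ref{thm:dist} shows that for $1\le p\le\infty$,
\begin{equation}\label{eq:alpha}
\E\|\hat D-d_\Omega\|_{L^p(\Omega)}\lesssim n^{-\alpha(p)},\qquad \alpha(p)=\min\Big\{\frac2{d+1},\ \frac1d+\frac1p\Big\}.
\end{equation}
By Theorem \ref{thm:lower} no estimator has a better rate. The two regimes meet at
\[
p_*=\frac{d(d+1)}{d-1}.
\]
No logarithm appears, even at $p=p_*$ or $p=\infty$.

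\subsection{The boundary test}
The estimator of \cite{CPS} measures how far the neighbors of a point extend in the direction of an estimated outward normal. We minimize over directions instead. For $x\in\X$ let
\[
h_r(x)=\min_{|u|=1}\ \max_{x^j\in B(x,r)}(x^j-x)\cdot u\ \ge0 .
\]
This is the depth of $x$ in the convex hull of its neighbors. To turn its computation into linear programs, let
\[
\Sigma=\{z/|z|:\ z\in\mathbb Z^d,\ 0<|z|\le\tfrac32\sqrt d\}.
\]
A volume comparison gives $\#\Sigma\le\omega_d(2\sqrt d)^d\le9^d$. For a unit vector $u$, rounding $\sqrt d\,u$ to the lattice gives $\nu\in\Sigma$ with $u\cdot\nu\ge\sqrt3/2$. Therefore
\begin{equation}\label{eq:dhat}
\boxed{\hat d_r(x)=\min_{\nu\in\Sigma}\ \min_{w\cdot\nu=1}\ \max_{x^j\in B(x,r)}(x^j-x)\cdot w}
\qquad\text{satisfies}\qquad h_r\le\hat d_r\le\tfrac2{\sqrt3}h_r .
\end{equation}

\textbf{Boundary strip test.} Using the threshold of \cite{CPS}, we define
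\begin{equation}\label{eq:test}
\boxed{\partial_\eps\X=\{x\in\X:\hat d_r(x)<\tfrac32\eps\},\qquad r=\sqrt{R\eps/2}.}
\end{equation}
Let $\FN$ be the number of unselected sample points with $d_\Omega\le\eps$, and $\FP$ the number of selected sample points with $d_\Omega>2\eps$. Theorem \ref{thm:test} shows that $\FN=0$ always, and that
\begin{equation}\label{eq:introtest}
\E\,\FP\lesssim\frac1{n\eps^d},\qquad \P(\FP>0)\lesssim\frac1{(n\eps^d)^2}.
\end{equation}
There are thus two thresholds. The errors are a vanishing fraction of the strip when $\eps\gg n^{-2/(d+1)}$, and they disappear with high probability when $\eps\gg n^{-1/d}$. Theorem \ref{thm:lower} shows that both thresholds are optimal, as is the number of errors between them. When $\Rin=R$ the errors already disappear for $\eps\gtrsim(\log n/n)^{2/(d+1)}$; see Corollary \ref{cor:smooth}.

\subsubsection{Extension to manifolds}
The analysis on manifolds was left open in \cite{CPS}. Theorem \ref{thm:manifold} proves \eqref{eq:introtest} for an unknown $d$-dimensional submanifold of $\R^m$ whose boundary may have corners and cusps. The constants do not depend on $m$.

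\subsection{Related works}
For supports that fill a fixed fraction of every small ball centered in them, the union-of-balls estimator of Devroye and Wise \cite{DW} has Hausdorff error $O((\log n/n)^{1/d})$; see Cuevas and Rodr\'iguez-Casal \cite{CR}. D\"umbgen and Walther \cite{DuW} prove this rate for convex hulls in general convex bodies, and the rate $(\log n/n)^{2/(d+1)}$ in smooth ones; see also Brunel \cite{Br}. Cuevas, Fraiman and Pateiro-L\'opez \cite{CFP} study consistency under one-sided conditions such as Assumption \ref{ass:ext}.

With balls on both sides, Rodr\'iguez-Casal \cite{RC} obtains the rate $(\log n/n)^{2/(d+1)}$ for the $R$-convex hull. Aamari, Aaron and Levrard \cite{AAL} obtain it for $C^2$ manifolds with boundary, using Voronoi cells, and show that it is minimax up to logarithms. The exponent in Corollary \ref{cor:smooth} is therefore not new. What that corollary adds is a local test and an explicit dependence on the dimension. Our main contribution is the set of sharp bounds without an interior ball. We do not exploit smoothness beyond $C^{1,1}$, as the second-order estimator of \cite{CPS} does.

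Local convex hulls were used for boundary estimation by Aaron and Bodart \cite{AB}. Minimizing over directions is also suggested by \cite[Remark 3.2]{CPS}, which notes that the lower bound on the distance estimator there holds for every direction. Recently Hickok, Galanti, Al Dalahmah and Blumberg \cite{HGAB} proposed boundary scores for noisy high-dimensional data, with concentration bounds for samples from balls and half-balls.

Our proofs follow the tradition of Macbeath regions in the theory of random polytopes, as in B\'ar\'any and Larman \cite{BL}. The closest geometric result is due to Arya, Arya, da Fonseca and Mount \cite[Theorem 4.2]{AAFM}. They show that a suitably normalized convex body has $O(\min\{\eps/\mu,\mu/\eps^d\})$ disjoint Macbeath regions of width $\eps$ and volume about $\mu$. The idea of counting small regions through polarity and the volume product is theirs. Lemma \ref{lem:weighted} is a counterpart of their second bound that needs no convexity and treats all depths at once. The latter feature is what avoids a logarithm at $p_*$. Our lower bounds use the standard hypercube method; compare \cite{MT}.

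\medskip
\textbf{Outline.} Section \ref{sec:prelim} contains the geometric estimates, and Section \ref{sec:main} the main results. Section \ref{sec:lower} proves their optimality. Section \ref{sec:manifold} treats manifolds and Section \ref{sec:alg} discusses computation. Three classical inequalities for convex bodies are stated in Appendix \ref{app}.

\section{Preliminary results and bounds for exposed points}\label{sec:prelim}

In this section Assumption \ref{ass:ext} is in force. We use the sample only through the inequality
\begin{equation}\label{eq:void}
\P(\X\cap A=\varnothing)\le e^{-n\rho_{\min}|A|}\qquad\text{for Borel sets }A\subset\Omega .
\end{equation}
Fix a truncation level $a\in(0,R]$. For $y\in\Omega$ put $\delta=\delta(y)=d_\Omega(y)\wedge a$ and
\begin{align*}
W(y)&=\big\{w\in\bar B(0,2R):\ w\cdot(x-y)\le R\delta+\tfrac12|x-y|^2\ \text{ for all }x\in\Omega\big\},\\
V(y)&=\omega_d^2(R\delta)^d/|W(y)|.
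\end{align*}
The set $W(y)$ is an approximate Voronoi cell: its defining inequality says that $y$ is almost the closest point of $\Omega$ to $y+w$. It is compact and convex, and it contains $\bar B(0,\sqrt{2R\delta})$. The function $V$ is measurable, because $\{(y,w):w\in W(y)\}$ is closed in $\Omega\times\R^d$.

The first lemma shows that $\Omega$ contains a convex set of volume comparable to $V(y)$ that is symmetric about $y$.

\begin{lemma}[Local convex model]\label{lem:model}
For each $y\in\Omega$ there is a convex body $M=-M$ such that
\[
\bar B(0,\delta/2)\subset M\subset\bar B\big(0,\sqrt{R\delta/2}\big),\qquad y+M\subset\Omega,\qquad |M|\ge8^{-d}V(y).
\]
\end{lemma}

\begin{proof}
Let $K=R\delta\,W(y)^\circ$ and $M=K\cap(-K)$. The two inclusions with balls follow from $\bar B(0,\sqrt{2R\delta})\subset W(y)\subset\bar B(0,2R)$.

Suppose that $y+K\not\subset\Omega$. Since $K$ is convex and contains $0$, there is a nonzero $v\in K$ with $y+v\in\partial\Omega$. Let $B(y+w_0,R)$ be an exterior ball at this point. It is disjoint from $B(y,\delta)$, so $|w_0|\ge R+\delta$ and
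\[
\zeta:=\tfrac12(|w_0|^2-R^2)\ge\tfrac12\delta(|w_0|+R)\ge\max\{R\delta,\tfrac12\delta|w_0|\}.
\]
For $x\in\Omega$, the inequality $|x-y-w_0|\ge R$ reads $w_0\cdot(x-y)\le\zeta+\frac12|x-y|^2$. Hence $w=(R\delta/\zeta)w_0$ belongs to $W(y)$. On the other hand $|v-w_0|=R$ gives $w_0\cdot v=\zeta+\frac12|v|^2>\zeta$. Thus $w\cdot v>R\delta$, which contradicts $v\in K$.

Finally, $M^\circ$ is the convex hull of $K^\circ\cup(-K^\circ)$, so it lies in $K^\circ-K^\circ$. By \eqref{eq:RS} and \eqref{eq:BM},
\[
|M|\ge\frac{2^{-d}\omega_d^2}{|M^\circ|}\ge\frac{8^{-d}\omega_d^2}{|K^\circ|}=8^{-d}V(y).\qedhere
\]
\end{proof}

Next we show that $V$ is large at points of a large interior ball.

\begin{lemma}[Lower bound on $V$]\label{lem:Vlower}
Let $0<t\le a$.
\begin{enumerate}
\item[(i)] If $B(x,s)\subset\Omega$ and $|y-x|\le s-t$, then $\delta(y)\ge t$ and $V(y)\ge4^{-d}\omega_dt^{\frac{d+1}2}(s\wedge R)^{\frac{d-1}2}$.
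\item[(ii)] If $\delta(y)\ge t$, the hypothesis of \textup{(i)} holds with $s=t\vee\Rin$ for some $x$. In particular $n\rho_{\min}V(y)\ge4^{-d}\ell_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $\delta(y)\ge t$. If $s>R$, move $x$ toward $y$ by $\min\{s-R,|y-x|\}$ and replace $s$ by $R$. We may therefore assume $s\le R$. Let $E$ be the closed ellipsoid centered at $0$ with semiaxis $t/2$ along $y-x$ (along any direction if $y=x$) and all other semiaxes $\frac12\sqrt{ts}$. For $v\in E$,
\[
|y+v-x|^2\le(s-t/2)^2+ts/4<s^2,
\]
so $y+E\subset\Omega$. For $w\in W(y)$ and $v\in E$ we then have $w\cdot v\le R\delta+\frac12|v|^2\le2R\delta$. That is, $W(y)\subset2R\delta E^\circ$. Since $|E||E^\circ|=\omega_d^2$, we get $V(y)\ge2^{-d}|E|$, which is the claim.

(ii) If $d_\Omega(y)\ge s$, take $x=y$. Otherwise $s=\Rin$. Let $b$ be a boundary point nearest to $y$, and let $B(x,s)$ be an interior ball at $b$. Both $B(x,s)$ and $B(y,d_\Omega(y))$ are externally tangent at $b$ to an exterior ball. So $y$ lies on the segment from $b$ to $x$, and $|y-x|=s-d_\Omega(y)\le s-t$.
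\end{proof}

The following inequality is the main geometric step. It says that points where $V$ is small are either few or very close to the boundary.

\begin{lemma}[Weighted volume bound]\label{lem:weighted}
For every $\mu>0$,
\[
\int_{\{y\in\Omega:\,V(y)\le\mu\}}\omega_d\,\delta(y)^d\,dy\le(4\Lambda)^d\mu^2 .
\]
\end{lemma}

\begin{proof}
We estimate in two ways the measure of
\[
S=\big\{(y,z)\in\Omega\times G:\ |\Omega\cap B(z,|z-y|)|\le2^d\mu\big\}.
\]
For fixed $z$, the function $t\mapsto|\Omega\cap B(z,t)|$ is continuous and nondecreasing. So the section $\{y:(y,z)\in S\}$ has volume at most $2^d\mu$, and $|S|\le2^d\mu|G|$.

Now fix $y$ with $V(y)\le\mu$ and write $W=W(y)$. By \eqref{eq:BS} there is an interior point $w_*$ of $W$ with $|(W-w_*)^\circ|\le\omega_d^2/|W|$. Let $w_1\in W$ and $w=\frac12(w_*+w_1)$. We claim that $(y,y+w)\in S$.

Clearly $y+w\in G$. Suppose that $y+v\in\Omega\cap B(y+w,|w|)$, so that $\frac12|v|^2<w\cdot v$. For each $w_2\in W$ the point $\frac12(w_1+w_2)$ lies in $W$, and therefore
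\[
\tfrac12(w_1+w_2)\cdot v\le R\delta+\tfrac12|v|^2<R\delta+\tfrac12(w_*+w_1)\cdot v .
\]
Thus $(w_2-w_*)\cdot v<2R\delta$ for all $w_2\in W$, so $v\in2R\delta(W-w_*)^\circ$. This set has volume at most $2^dV(y)\le2^d\mu$, which proves the claim.

As $w_1$ ranges over $W$, the point $y+w$ ranges over a set of volume $2^{-d}|W|\ge2^{-d}\omega_d^2(R\delta)^d/\mu$. Integrating in $y$ gives
\[
\frac{\omega_dR^d}{2^d\mu}\int_{\{V\le\mu\}}\omega_d\delta^d\,dy\le|S|\le2^d\mu|G|.\qedhere
\]
\end{proof}

We call $y\in\Omega$ \emph{exposed} if there is a unit vector $u$ such that
\begin{equation}\label{eq:exposed}
u\cdot(x^j-y)\le\delta(y)/16\qquad\text{for all }x^j\in B\big(y,\tfrac14\sqrt{R\delta(y)}\big).
\end{equation}
Let $U$ be the set of exposed points. Every error of our estimators will be traced to this set.

\begin{proposition}[Bounds for exposed points]\label{prop:exposed}
Let $\beta=\frac12\,256^{-d}n\rho_{\min}$. Then
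\begin{equation}\label{eq:master}
\E\int_U\omega_d\,\delta(y)^de^{\beta V(y)}\,dy\le\frac{(C\Lambda)^d}{(n\rho_{\min})^2}.
\end{equation}
In particular, for $0<t\le a$,
\begin{equation}\label{eq:deep}
\E\,|U\cap\{\delta\ge t\}|\le(C\Lambda)^d\,\omega_dt^d\,k_t^{-2}\exp(-c^d\ell_t).
\end{equation}
\end{proposition}

\begin{proof}
Fix $y$, take $M$ from Lemma \ref{lem:model}, and put $M'=M/4$. Let $\{v_i\}$ be a maximal $\frac18$-separated subset of $\frac78M'$ for the norm with unit ball $M'$. By a volume comparison it has at most $15^d$ elements. The cells $y+v_i+\frac18M'$ are not random. They lie in $y+M'\subset\Omega\cap B(y,\frac14\sqrt{R\delta})$, and each has volume at least $256^{-d}V(y)$.

Suppose \eqref{eq:exposed} holds, and let $h=\max_{v\in M'}u\cdot v$, so that $h\ge\delta/8$. Some $v_i$ satisfies $u\cdot v_i\ge\frac34h$. Every point $x$ of the corresponding cell has $u\cdot(x-y)\ge\frac58h>\delta/16$, so this cell contains no sample point. By \eqref{eq:void},
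\[
\P(y\in U)\le15^de^{-2\beta V(y)} .
\]
By Fubini's theorem and Lemma \ref{lem:weighted}, the left side of \eqref{eq:master} is at most
\[
15^d\int_\Omega\omega_d\delta^de^{-\beta V}dy
=15^d\int_0^\infty\beta e^{-\beta\mu}\int_{\{V\le\mu\}}\omega_d\delta^d\,dy\,d\mu
\le\frac{2(60\Lambda)^d}{\beta^2}.
\]
This proves \eqref{eq:master}. On $\{\delta\ge t\}$ the integrand in \eqref{eq:master} is at least $\omega_dt^d\exp(c^d\ell_t)$ by Lemma \ref{lem:Vlower}(ii), which gives \eqref{eq:deep}.
\end{proof}

Below we apply \eqref{eq:deep} with $t=\lambda\eps$ for constants $\lambda\le1$. Note that $k_{\lambda\eps}=\lambda^dk_\eps$ and $\ell_{\lambda\eps}\ge\lambda^d\ell_\eps$.

\section{Nonasymptotic error bounds for the distance and boundary estimators}\label{sec:main}

We begin with the distance estimator \eqref{eq:D}, and then turn to the test \eqref{eq:test}.

\begin{theorem}[Error bounds for the distance estimator]\label{thm:dist}
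Under Assumption \ref{ass:ext}, $\hat D\le d_\Omega$ on $\Omega$. For $0<\eps\le R$,
\begin{equation}\label{eq:sup}
\P\Big(\sup_\Omega\,(d_\Omega-\hat D)>\eps\Big)\le(C\Lambda)^d\,k_\eps^{-2}\exp(-c^d\ell_\eps).
\end{equation}
For $1\le p\le\infty$, with $\alpha(p)$ as in \eqref{eq:alpha},
\begin{equation}\label{eq:Lp}
\E\|d_\Omega-\hat D\|_{L^p(\Omega)}\le C\Lambda^2R\,|G|^{1/p}\,\big(n\rho_{\min}\omega_dR^d\big)^{-\alpha(p)} .
\end{equation}
\end{theorem}

\begin{remark}[The exponent $p_*$]
Near a corner rounded off at radius $s$, the boundary can be located up to the depth $\eps$ at which a cap has volume $\eps^{(d+1)/2}s^{(d-1)/2}\approx1/n$. This error affects $d_\Omega$ on a set of volume about $s^d$. The resulting $L^p$ error $\eps s^{d/p}$ is independent of $s$ exactly when $p=p_*$. Section \ref{sec:lower} turns this picture into a lower bound.
\end{remark}

\begin{proof}
Exterior balls contain no sample points, so $\partial\Omega\subset\overline H$ and $g:=d_\Omega-\hat D\ge0$. By \eqref{eq:Lambda} we have $g\le\Lambda R$, and hence $g\le\Lambda(g\wedge R)$. We use Section \ref{sec:prelim} with $a=R$, and divide the proof into four steps.

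1. We first check that $H\cap\Omega\subset U$. If $y\in B(z,R)$ with $z\in Z$, choose a unit vector $u$ with $z-y=|z-y|u$. Then $B(y+\frac R2u,\frac R2)\subset B(z,R)$ contains no sample point. So $u\cdot(x^j-y)\le|x^j-y|^2/R$ for all $j$, which implies \eqref{eq:exposed}.

2. Suppose that $g(x)>\eps$ for some $x\in\Omega$. There are $z\in Z$ and $y_0\in B(z,R)$ with $|y_0-x|<d_\Omega(x)-\eps$, so that $y_0\in\Omega$ and $d_\Omega(y_0)>\eps$. Shrinking $B(z,R)$ about $y_0$ gives a ball of radius $\eps/4$ inside $B(z,R)\cap B(y_0,\eps/2)$. By Step 1 this ball lies in $U\cap\{\delta\ge\eps/2\}$. Markov's inequality and \eqref{eq:deep} now give \eqref{eq:sup}.

The right side of \eqref{eq:sup} is at most $(\eps_0/\eps)^{2d}$, where $\eps_0=(C\Lambda)^{1/2}Rk_R^{-1/d}$. Integrating in $\eps$ gives $\E\sup(g\wedge R)\le2\eps_0$. This proves \eqref{eq:Lp} for $p=\infty$.

3. Let $q=2/(d-1)$. We claim that for $0<\eps\le R$ and every sample,
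\begin{equation}\label{eq:level}
|\{g>\eps\}|\le\Lambda^{d+1}\int_{U\cap\{\delta\ge\eps/2\}}\Big(\frac{8^dV(y)}{\omega_d\eps^d}\Big)^{q}dy .
\end{equation}
Put $t_j=j\eps/2$ and split $\{g>\eps\}$ into the sets
\[
A_0=\{g>\eps\}\cap H,\qquad A_j=\{x\in\Omega\setminus H:\ g(x)>\eps,\ t_{j-1}\le\hat D(x)<t_j\},\quad j\ge1 .
\]
On $A_j$ we have $d_\Omega>t_{j+1}$. We consider only those $j$ for which $A_j$ is nonempty, and for them $R+t_{j+1}\le\Lambda R$.

For $x\in A_j$ let $z$ be a point of $Z$ nearest to $x$, and set
\[
y=z+\lambda_j(x-z),\qquad\lambda_j=\frac R{R+t_j}\ge\frac1\Lambda .
\]
Since $|x-z|<R+t_j$, we have $y\in H$ and $|y-x|\le t_j=t_{j+1}-\eps/2$. Apply Lemma \ref{lem:Vlower}(i) with $s=t_{j+1}$ and $t=\eps/2$, noting that $s\wedge R\ge s/\Lambda$. Together with Step 1 it shows that $y$ belongs to
\[
Y_j=\Big\{y\in U:\ \delta(y)\ge\frac\eps2,\quad j+1\le\Lambda\Big(\frac{8^dV(y)}{\omega_d\eps^d}\Big)^q\Big\}.
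\]

Let $x',z',y'$ be a second such triple for the same $j$. Adding $|x-z|^2\le|x-z'|^2$ and $|x'-z'|^2\le|x'-z|^2$ gives $(z-z')\cdot(x-x')\ge0$. Hence $(y-y')\cdot(x-x')\ge\lambda_j|x-x'|^2$, and so $|x-x'|\le\Lambda|y-y'|$. Thus $A_j$ is the image of a subset of $Y_j$ under a $\Lambda$-Lipschitz map, and $|A_j|\le\Lambda^d|Y_j|$. Summing over $j$ proves \eqref{eq:level}.

4. Note that $p_*=d+dq$. Multiplying \eqref{eq:level} by $p_*\eps^{p_*-1}$ and integrating over $(0,R)$ gives
\[
\int_\Omega(g\wedge R)^{p_*}dx\le\frac{p_*}{d}\,2^d\Lambda^{d+1}\int_U\delta^d\Big(\frac{8^dV}{\omega_d}\Big)^qdy .
\]
Since $0<q\le2$, we have $V^q\le\beta^{-q}e^{\beta V}$. So \eqref{eq:master} yields
\[
\E\int_\Omega(g\wedge R)^{p_*}dx\le C^d\Lambda^{2d+1}\omega_d\,(n\rho_{\min}\omega_d)^{-2-q}=C^d\Lambda^{d+1}|G|\,R^{p_*}k_R^{-2-q}.
\]
Now $(2+q)/p_*=2/(d+1)$ and $p_*\ge d+1$, so Jensen's inequality gives \eqref{eq:Lp} for $p=p_*$. The case $p<p_*$ follows from H\"older's inequality and $|\Omega|\le|G|$. For $p>p_*$ put $\theta=p_*/p$. Then
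\[
\E\|g\|_{L^p}\le(\E\|g\|_{L^{p_*}})^{\theta}\,(\E\|g\|_{L^\infty})^{1-\theta}
\qquad\text{and}\qquad\frac{2\theta}{d+1}+\frac{1-\theta}d=\frac1d+\frac1p ,
\]
which completes the proof.
\end{proof}

The next lemma controls the region where the test could produce a false positive. Its constants leave some slack, which is used in Section \ref{sec:manifold}.

\begin{lemma}[Possible false positives]\label{lem:F}
Suppose that Assumption \ref{ass:ext} and \eqref{eq:void} hold. Let $0<\eps\le R/10$ and $r=\sqrt{R\eps/2}$. Let $F=F(\X)$ be the set of $x\in\Omega$ with $d_\Omega(x)>\frac{15}8\eps$ for which some unit vector $u$ satisfies $u\cdot(x^j-x)\le\frac{13}8\eps$ for all $x^j\in B(x,r)$. Then
\[
\P(F\ne\varnothing)+\frac{\E|F|}{\omega_d\eps^d}\le(C\Lambda)^d\,k_\eps^{-2}\exp(-c^d\ell_\eps).
\]
\end{lemma}

\begin{proof}
Use Section \ref{sec:prelim} with $a=\eps/8$, and put $U'=U\cap\{\delta\ge a\}$. Let $x\in F$, with corresponding direction $u$, and let $y\in B(x+\frac{27}{16}\eps u,\frac\eps{16})$. Then $u\cdot(y-x)>\frac{13}8\eps$ and $|y-x|<\frac74\eps$. In particular $y\in\Omega$ and $\delta(y)=a$. Since $\eps\le R/10$,
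\[
\tfrac74\eps+\tfrac14\sqrt{Ra}\le\Big(\frac7{4\sqrt{10}}+\frac18\Big)\sqrt{R\eps}<r .
\]
So every $x^j\in B(y,\frac14\sqrt{Ra})$ lies in $B(x,r)$ and satisfies $u\cdot(x^j-y)<0$. Hence $y\in U'$.

We have shown that $|U'\cap B(x,2\eps)|\ge\omega_d(\eps/16)^d$ for every $x\in F$. Thus $|U'|\ge\omega_d(\eps/16)^d$ whenever $F$ is nonempty, and integrating over $x\in F$ gives $|F|\le32^d|U'|$. Both bounds now follow from \eqref{eq:deep}.
\end{proof}

\begin{theorem}[Accuracy of the boundary test]\label{thm:test}
Suppose that Assumption \ref{ass:ext} holds, $n\ge2$ and $0<\eps\le R/10$. The test \eqref{eq:test} has $\FN=0$, and
\begin{align}
\P(\FP>0)&\le(C\Lambda)^d\,k_\eps^{-2}\exp(-c^d\ell_\eps),\label{eq:PFP}\\
\E\,\FP&\le(C\Lambda)^d\,\frac{\rho_{\max}}{\rho_{\min}}\,k_\eps^{-1}\exp(-c^d\ell_\eps).\label{eq:EFP}
\end{align}
\end{theorem}

\begin{remark}[Failure rate]
In \cite[Section 5]{CPS} the errors are measured relative to $\mathrm{BP}=\#(\X\cap\partial_\eps\Omega)$. Write $|\Omega|=\omega_dR_\Omega^d$. If $\partial_\eps\Omega=\Omega$ there are no errors. Otherwise the Brunn--Minkowski inequality gives $|\partial_\eps\Omega|\ge|\Omega|\eps/R_\Omega$, and so
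\[
\frac{\E(\FN+\FP)}{\E\,\mathrm{BP}}\le\frac{\rho_{\max}}{\rho_{\min}}\,\frac{(C\Lambda)^d}{(n\rho_{\min}\omega_d)^2R_\Omega^{d-1}\eps^{d+1}} .
\]
This tends to zero when $\eps\gg n^{-2/(d+1)}$, whatever corners or cusps the domain has.
\end{remark}

\begin{proof}
If $x\in\X$ and $d_\Omega(x)\le\eps$, then \eqref{eq:support} gives $h_r(x)\le\frac54\eps$. By \eqref{eq:dhat}, $\hat d_r(x)\le\frac5{2\sqrt3}\eps<\frac32\eps$. Hence $\FN=0$.

A false positive $x^i$ has $h_r(x^i)<\frac32\eps$ and $d_\Omega(x^i)>2\eps$, so it belongs to $F(\X)$. Lemma \ref{lem:F} gives \eqref{eq:PFP}. Moreover $F(\X)\subset F(\X\setminus\{x^i\})$, and the latter set is independent of $x^i$. Therefore
\[
\E\,\FP\le n\rho_{\max}\,\E\,|F(\{x^2,\dots,x^n\})| .
\]
Applying Lemma \ref{lem:F} to these $n-1\ge n/2$ points gives \eqref{eq:EFP}.
\end{proof}

We now specialize to the geometric setting of \cite{CPS}.

\begin{corollary}[Domains with interior balls]\label{cor:smooth}
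There is an absolute constant $C_0\ge1$ with the following property. Suppose that Assumption \ref{ass:ext} holds, $\Rin=R$, $n\ge2$, $\gamma\ge1$ and
\begin{equation}\label{eq:smooth}
C_0R\Big(\frac{\gamma\log n}{n\rho_{\min}\omega_dR^d}\Big)^{\frac2{d+1}}\le\eps\le\frac R{10}.
\end{equation}
Then, with probability at least $1-n^{-\gamma}$,
\[
d_\Omega-\eps\le\hat D\le d_\Omega\ \text{ on }\Omega,\qquad \X\cap\partial_\eps\Omega\subset\partial_\eps\X\subset\partial_{2\eps}\Omega .
\]
\end{corollary}

\begin{remark}
Condition \eqref{eq:smooth} involves neither $\rho_{\max}$ nor a Lipschitz constant. Its constant grows like $\omega_d^{-2/(d+1)}\asymp d$, compared with $d^{5/2}$ in \cite[Remark 3.6]{CPS}.
\end{remark}

\begin{proof}
By Lemma \ref{lem:Vlower}(ii), $\Omega$ is a union of balls of radius $R$. Take a maximal disjoint family of such balls in $\Omega$. The concentric balls of radius $5R$ cover $G$, so $|G|\le5^d|\Omega|\le5^d/\rho_{\min}$. Hence $\Lambda^d\le5^dn/k_R$. Also $k_R\le n$, since $\Omega$ contains a ball of radius $R$.

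For large $C_0$, condition \eqref{eq:smooth} gives
\[
\ell_\eps=k_R(\eps/R)^{\frac{d+1}2}\ge C_0^{\frac{d+1}2}\gamma\log n\ge1,
\qquad\text{and so}\qquad k_\eps\ge\ell_\eps^2/k_R\ge1/k_R .
\]
Thus $\Lambda^dk_\eps^{-2}\le5^dn^2$. The bounds \eqref{eq:sup} and \eqref{eq:PFP} therefore add up to at most $C^dn^2\exp(-c^dC_0^{(d+1)/2}\gamma\log n)$. This is at most $n^{-\gamma}$ if $C_0$ is large enough.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

We now show that the rates of Section \ref{sec:main} cannot be improved, even for uniform samples from convex domains. Let $\mathcal C$ be the family of convex open sets with $(-1,0)^d\subset\Omega\subset(-2,1)^d$, each carrying its uniform distribution. On $\mathcal C$ the upper bounds hold with $R=2$ and constants that depend only on $d$. In this section the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ also depend only on $d$.

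\begin{theorem}[Optimality]\label{thm:lower}
Let $0<\eps\le1/8$. Every rule that selects a subset of the sample satisfies
\begin{equation}\label{eq:lowE}
\sup_{\Omega\in\mathcal C}\E(\FN+\FP)\ge c_d\min\Big\{n\eps,\frac1{n\eps^d}\Big\}e^{-C_dn\eps^d},
\end{equation}
and, if $\eps\ge n^{-2/(d+1)}$,
\begin{equation}\label{eq:lowP}
\sup_{\Omega\in\mathcal C}\P(\FN+\FP>0)\ge c_d\,e^{-C_dn\eps^d}.
\end{equation}
For $n\ge8^d$ and $1\le p\le\infty$, every estimator $\tilde d$ satisfies
\begin{equation}\label{eq:lowLp}
\sup_{\Omega\in\mathcal C}\E\|\tilde d-d_\Omega\|_{L^p(\Omega)}\ge c_d\,n^{-\alpha(p)}.
\end{equation}
\end{theorem}

\begin{remark}
Together with Theorem \ref{thm:test}, this shows that the minimax number of errors is of order $1/(n\eps^d)$ for $n^{-2/(d+1)}\le\eps\le n^{-1/d}$, and decays exponentially in $n\eps^d$ for larger $\eps$. For smaller $\eps$, every rule makes, in the worst case, a number of errors comparable to the population of the strip. In the range $\eps\ge n^{-2/(d+1)}$, the probability of an error can tend to zero uniformly over $\mathcal C$ if and only if $n\eps^d\to\infty$.
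\end{remark}

\begin{proof}
The proof has four steps.

1. \emph{The domains.} Let $8\eps\le s\le1$, and put $\theta=\sqrt{\eps/s}$ and $\mu=\eps^{(d+1)/2}s^{(d-1)/2}$. Let $Q=(-1,0)^d+B(0,s)$, a cube with rounded corners. Among the unit vectors whose coordinates are all at least $1/(2\sqrt d)$, choose a maximal $4\theta$-separated set $u_1,\dots,u_J$. Then $J\gtrsim\theta^{1-d}=\mu/\eps^d$. For $\sigma\in\{0,1\}^J$ let
\[
\Omega_\sigma=\{x\in Q:\ x\cdot u_j<s-2\eps\text{ whenever }\sigma_j=1\}.
\]
This set belongs to $\mathcal C$ and contains $B(0,s-2\eps)$.

Each cap $\{x\in Q:x\cdot u_j\ge s-2\eps\}$ has volume $\lesssim\mu$. Indeed, write a point of it as $x'+x''$ with $x'\in(-1,0)^d$ and $|x''|<s$. Then $x'\cdot u_j\ge-2\eps$ and $x''\cdot u_j\ge s-2\eps$, which give $|x'|\le4\sqrt d\,\eps$ and $|x''-su_j|\le2\sqrt{s\eps}$. So the cap lies in a cylinder of height $2\eps$ and radius $C_d\sqrt{s\eps}$.

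2. \emph{Their distance functions.} The sets
\[
\Gamma_j=\Big\{x:\ \frac s2\le|x|<s-2\eps,\ \Big|\frac x{|x|}-u_j\Big|\le\theta\Big\}
\]
are disjoint, lie in every $\Omega_\sigma$, and miss $(-1,0)^d$. Each has volume $\asymp s^d\theta^{d-1}$. On $\Gamma_j$ we have $|x|-x\cdot u_j\le\eps/2$, while $|x|-x\cdot u_i\ge9\eps/4$ for $i\ne j$. Now $d_{\Omega_\sigma}(x)$ is the minimum of $d_Q(x)\ge s-|x|$ and the numbers $s-2\eps-x\cdot u_i$ with $\sigma_i=1$. Therefore, for $x\in\Gamma_j$,
\begin{equation}\label{eq:gap}
d_{\Omega_\sigma}(x)\ge s-|x|\ \text{ if }\sigma_j=0,\qquad d_{\Omega_\sigma}(x)\le s-|x|-\tfrac32\eps\ \text{ if }\sigma_j=1 .
\end{equation}
The set $\Gamma_j'=\Gamma_j\cap\{|x|\ge s-\frac52\eps\}$ has volume $\asymp\mu$. On it the distance exceeds $2\eps$ if $\sigma_j=0$, and is at most $\eps$ if $\sigma_j=1$.

3. \emph{Selection rules.} Let $\sigma$ and $\sigma'$ differ only in that $\sigma_j=0$ and $\sigma_j'=1$. Let $\mathcal E$ be the event $\X\subset\Omega_{\sigma'}$. Let $\mathcal E'\subset\mathcal E$ be the event that, in addition, exactly one sample point lies in $\Gamma_j'$. On $\mathcal E$, the density of the sample under $\P_{\sigma'}$ is at least its density under $\P_\sigma$. The set $\Omega_{\sigma'}\setminus\Gamma_j'$ has volume at least $1$, and its complement in $\Omega_\sigma$ has volume $\lesssim\mu$. Hence
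\begin{equation}\label{eq:events}
\P_\sigma(\mathcal E)\ge e^{-C_dn\mu},\qquad\P_\sigma(\mathcal E')\gtrsim n\mu\,e^{-C_dn\mu}.
\end{equation}
On $\mathcal E'$, the decision about the point in $\Gamma_j'$ is wrong for one of the two domains. So the probabilities of an error in $\Gamma_j'$ under $\P_\sigma$ and $\P_{\sigma'}$ add up to at least $\P_\sigma(\mathcal E')$. Averaging over $\sigma$, and summing over $j$ for the second bound, we obtain
\[
\max_\sigma\P_\sigma(\FN+\FP>0)\gtrsim n\mu\,e^{-C_dn\mu},\qquad
\max_\sigma\E_\sigma(\FN+\FP)\gtrsim\frac{n\mu^2}{\eps^d}\,e^{-C_dn\mu}.
\]
As $s$ varies, $\mu$ covers the interval $[8^{(d-1)/2}\eps^d,\eps^{(d+1)/2}]$. Choose the value nearest to $1/n$.
\begin{itemize}
\item If $\mu=1/n$, the two bounds are of order $1$ and $1/(n\eps^d)$.
\item If $\mu>1/n$, then $n\mu\asymp n\eps^d\gtrsim1$, and both bounds are $\gtrsim n\eps^de^{-C_dn\eps^d}$.
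\item If $\mu<1/n$, then $\eps<n^{-2/(d+1)}$, and the second bound is of order $n\eps$.
\end{itemize}
This proves \eqref{eq:lowE} and \eqref{eq:lowP}.

4. \emph{Distance estimators.} Suppose that $n\mu\lesssim1$. By \eqref{eq:gap} and \eqref{eq:events},
\[
\E_\sigma\int_{\Gamma_j}|\tilde d-d_{\Omega_\sigma}|+\E_{\sigma'}\int_{\Gamma_j}|\tilde d-d_{\Omega_{\sigma'}}|\gtrsim\eps|\Gamma_j| .
\]
Let $\Gamma=\bigcup_j\Gamma_j$, so that $|\Gamma|\gtrsim s^d$. Averaging and summing as before gives a $\sigma$ with $\E_\sigma\int_\Gamma|\tilde d-d_{\Omega_\sigma}|\gtrsim\eps|\Gamma|$. By H\"older's inequality, the expected $L^p$ error is then $\gtrsim\eps s^{d/p}$. The two choices $(s,\eps)=(1,n^{-2/(d+1)})$ and $(s,\eps)=(8n^{-1/d},n^{-1/d})$ are admissible for $n\ge8^d$, and together they give \eqref{eq:lowLp}.
\end{proof}

\section{Point clouds on manifolds}\label{sec:manifold}

In this section $\Omega$ is a bounded subset of $\R^m$ with $m\ge d$. We put $\partial\Omega=\overline\Omega\setminus\Omega$ and $d_\Omega=\dist(\cdot,\partial\Omega)$. The density $\rho$ is taken with respect to $d$-dimensional Hausdorff measure on $\Omega$.

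\begin{assumption}\label{ass:manifold}
For each $b\in\Omega$ there are a $d$-dimensional subspace $T$, an open set $\Omega_b\subset T$ satisfying Assumption \ref{ass:ext} in $T$, and a $C^1$ map $\varphi:T\to T^\perp$ with $\varphi(0)=0$, $D\varphi(0)=0$ and $\operatorname{Lip}(D\varphi)\le1/R$, such that
\[
\Omega\cap B(b,R)=\psi(\Omega_b)\cap B(b,R),\qquad\text{where }\psi(\xi)=b+\xi+\varphi(\xi).
\]
\end{assumption}

It follows that $\partial\Omega\cap B(b,R)=\psi(\partial\Omega_b)\cap B(b,R)$. The interior of a compact $C^2$ submanifold with boundary or corners satisfies the assumption for some $R>0$.

Put $\kappa=2^{-d-6}$ and $r=\sqrt{\kappa R\eps}$. For $x\in\X$, choose successively $d$ of the vectors $x^j-x$ with $x^j\in B(x,r)$, each farthest from the span of the previous ones. Let $\hat T$ be a $d$-dimensional subspace containing them. We compute $\hat d_r(x)$ as in \eqref{eq:dhat}, with $\Sigma$ and $w$ taken in $\hat T\cong\R^d$, and we select $x$ if $\hat d_r(x)<\frac32\eps$. In a thin part of $\Omega$ the space $\hat T$ can be far from the tangent space. The proof shows that this does no harm.

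\begin{theorem}[Accuracy on manifolds]\label{thm:manifold}
Suppose that Assumption \ref{ass:manifold} holds, and that $\Omega$ is covered by $N$ balls of radius $R/8$ centered in $\Omega$. If $n\ge2$ and $0<\eps\le\kappa R/20$, then $\FN=0$ and
\[
\P(\FP>0)\le C_dN\,k_\eps^{-2}e^{-c_dk_\eps},\qquad
\E\,\FP\le C_dN\,\frac{\rho_{\max}}{\rho_{\min}}\,k_\eps^{-1}e^{-c_dk_\eps}.
\]
\end{theorem}

\begin{proof}
Let $\tau=r^2/(2R)=\kappa\eps/2$. In the first two steps we use the chart centered at $x\in\X$. Each vector $v=x^j-x$ with $x^j\in B(x,r)$ then has the form $\xi+\varphi(\xi)$, with $\xi\in\Omega_x$, $|\xi|<r$ and $|\varphi(\xi)|\le\tau$.

1. \emph{All these vectors lie within $2^{d+1}\tau$ of $\hat T$.} This is a standard property of greedy selection \cite{BCDDPW}, and we include the argument. Continue the selection for one more step, obtaining $v_1,\dots,v_{d+1}$. Let $s_1\ge\dots\ge s_{d+1}$ be their distances from the spans of their predecessors. We may assume $s_{d+1}>0$. The Gram--Schmidt vectors $f_i$ satisfy $v_i\cdot f_i=s_i$ and $|v_i\cdot f_l|\le s_l$ for $l<i$. Some unit vector $\sum_i\lambda_if_i$ is orthogonal to $T$, and its inner product with each $v_i$ is at most $\tau$ in absolute value. So $s_i|\lambda_i|\le\tau+\sum_{l<i}s_l|\lambda_l|$, and by induction $s_i|\lambda_i|\le2^{i-1}\tau$. Hence $s_{d+1}\le\sum_is_i|\lambda_i|\le2^{d+1}\tau$.

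2. \emph{There are no false negatives.} If $d_\Omega(x)\le\eps$, then $d_{\Omega_x}(0)\le\eps$. By \eqref{eq:support} there is a unit vector $u\in T$ with $u\cdot\xi\le\eps+\tau$ for all the points $\xi$ above. Counting dimensions, we find a unit vector $w\in\hat T\cap(\R u\oplus T^\perp)$, and we choose its sign so that $w\cdot u\ge0$. Then $w\cdot v\le\eps+2\tau\le\frac54\eps$ for all the vectors $v$. By \eqref{eq:dhat}, $x$ is selected.

3. \emph{Reduction to a flat domain.} Now use the chart at the center $b$ of one of the $N$ balls. Put
\[
\Omega'=\Omega_b\cap B(0,R/4),\qquad\mathcal Y=\{\xi\in\Omega':\psi(\xi)\in\X\}.
\]
On $\bar B(0,R/4)$ the map $\psi$ does not decrease distances and is $\frac{16}{15}$-Lipschitz. So $\psi(\Omega')\subset\Omega$, and $\mathcal Y$ satisfies \eqref{eq:void} in $\Omega'$. The set $\Omega'$ satisfies Assumption \ref{ass:ext} with radius $R'=\kappa R/2$, and the corresponding $\Lambda$ is at most $C_d$. Also $\eps\le R'/10$ and $\sqrt{R'\eps/2}=r/2$. Let $F$ be the set given by Lemma \ref{lem:F} for $\Omega'$, $R'$ and $\mathcal Y$.

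We claim that every false positive $x=\psi(\xi)\in B(b,R/8)$ has $\xi\in F$. The Lipschitz bound and $|\xi|<R/8$ give $d_{\Omega'}(\xi)>\frac{15}8\eps$. So if $\xi\notin F$, the convex hull of the vectors $\xi^j-\xi$, with $\xi^j\in\mathcal Y\cap B(\xi,r/2)$, contains the ball of radius $\frac{13}8\eps$ about $0$. The same is true, within the space $A(T)$, of their images under $A=D\psi(\xi)$.

For these points, $\psi(\xi^j)\in B(x,r)$ and $|\psi(\xi^j)-x-A(\xi^j-\xi)|\le\tau$. By Step 1, each vector $A(\xi^j-\xi)$ lies within $2^{d+2}\tau=\eps/32$ of $\hat T$. Hence the largest principal angle between the $d$-dimensional spaces $A(T)$ and $\hat T$ has sine at most $1/32$. For every unit vector $w\in\hat T$ it follows that
\[
\max_j\,w\cdot(\psi(\xi^j)-x)\ge\tfrac{31}{32}\cdot\tfrac{13}8\eps-\tau>\tfrac32\eps .
\]
So $x$ is not selected, which is a contradiction. This proves the claim.

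We now apply Lemma \ref{lem:F} as in the proof of Theorem \ref{thm:test}, using that $\psi$ increases the measure of subsets of $\Omega'$ by a factor of at most $2^d$. Summing over the $N$ balls completes the proof.
\end{proof}

\section{Algorithms}\label{sec:alg}

Algorithm \ref{alg} implements the test \eqref{eq:test}. Like the test of \cite{CPS}, it is local and builds no triangulation.

\begin{algorithm}[ht]
\caption{Boundary test by linear programming}\label{alg}
\begin{algorithmic}[1]
\Require the sample $\X$ and parameters $R,\eps>0$
\Ensure the set $\partial_\eps\X$
\State $r\gets\sqrt{R\eps/2}$, \ $\partial_\eps\X\gets\varnothing$
\For{$x\in\X$ and $\nu\in\Sigma$}
\State minimize $t$ over $(w,t)$ subject to $w\cdot\nu=1$ and $(x^j-x)\cdot w\le t$ for all $x^j\in B(x,r)$
\If{the minimum is less than $3\eps/2$} add $x$ to $\partial_\eps\X$\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

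\begin{remark}[Computational complexity]
In fixed dimension, each linear program is solved in time linear in the number of neighbors \cite{Meg}. For a bounded density and $\eps\asymp(\log n/n)^{2/(d+1)}$, a point has $O(n^{1/(d+1)}\log n)$ neighbors on average, against roughly $n^{2/(d+2)}$ in \cite{CPS}. The price is the factor $\#\Sigma\le9^d$. In the setting of Corollary \ref{cor:smooth}, condition \eqref{eq:smooth} forces $n\ge3^d$. There the whole test consists of at most $n^3$ linear programs, in every dimension. We have not optimized the absolute constants or tested the method numerically.
\end{remark}

\begin{remark}[Evaluating the distance estimator]
After halving $R$, we may assume that exterior balls of radius $2R$ exist. Fix $x\in\Omega$ and $\theta\le1/\Lambda$. For each $u$ in a $\theta$-net of the unit sphere, find the least $t(u)\ge0$ with $x+t(u)u\in Z$. This amounts to sorting $n$ intervals. We claim that $\tilde D(x)=(\min_ut(u)-R)_+$ satisfies
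\[
\hat D(x)\le\tilde D(x)\le d_\Omega(x)+\eta,\qquad\eta=\Lambda^2R\theta^2 .
\]
The first inequality is clear. For the second, let $B(z,2R)$ be an exterior ball at a boundary point nearest to $x$. Then $\bar B(z,R)\subset Z$ and $L:=|z-x|=2R+d_\Omega(x)\le\Lambda R$. If $u$ is within $\theta$ of $(z-x)/L$ and $t=L-R+\eta$, then $|x+tu-z|^2\le(R-\eta)^2+L^2\theta^2\le R^2$, so $t(u)\le t$. For fixed $d$ and large $n$, the choice $\theta=n^{-1/(d+1)}$ uses $O(n)$ directions and preserves the rates \eqref{eq:alpha}.
\end{remark}

\appendix
\section{Inequalities from convex geometry}\label{app}

Below, a convex body is a compact convex subset of $\R^d$ with nonempty interior. The first two results can be found in \cite{Sch}.

\begin{theorem}[Blaschke--Santal\'o]
Every convex body $K$ has an interior point $w_*$ such that
\begin{equation}\label{eq:BS}
|K|\,|(K-w_*)^\circ|\le\omega_d^2 .
\end{equation}
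\end{theorem}

\begin{theorem}[Rogers--Shephard]
Every convex body $K$ satisfies
\begin{equation}\label{eq:RS}
|K-K|\le\binom{2d}{d}|K|\le4^d|K| .
\end{equation}
\end{theorem}

\begin{theorem}[Bourgain--Milman \cite{BM}, with the constant of Kuperberg \cite{Kup}]
Every convex body $K=-K$ satisfies
\begin{equation}\label{eq:BM}
|K|\,|K^\circ|\ge\frac{\pi^d}{d!}\ge2^{-d}\omega_d^2 .
\end{equation}
\end{theorem}

\end{document}
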